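# Feedback Improves the Second-Order Rate of the Dirty Paper Channel With State Estimation Under Per-Block Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—It is known that the dirty paper channel with state estimation at the receiver (SE-R) has the same optimal rate-distortion region with and without feedback. It is also known that, if no state estimate is required, feedback leaves the second-order coding rate unchanged. We ask whether feedback remains useless beyond the first order when both tasks are required. We impose the energy constraint on every block, and count a block as failed if the message is wrong or the distortion level is exceeded. This level lies strictly between the two ends of the trade-off curve. First, we determine the logarithm of the largest code size with noiseless feedback up to $O(\log n)$. It is attained by a Schalkwijk-Kailath (SK) type scheme whose transmitter retunes its state amplification gain $O(\log n)$ times. Then, we determine the optimal error exponent with feedback at rates sufficiently close to the curve. Finally, we prove that both the second-order rate and this exponent are strictly smaller without feedback. Their exact values without feedback are left open.

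## I. Introduction

In the dirty paper channel (DPC) [1], a Gaussian channel is disturbed by a Gaussian state which the transmitter knows in advance. Sutivong, Chiang, Cover and Kim [2] found the optimal trade-off between the message rate and the distortion of the receiver's state estimate. Bross and Lapidoth [3] proved that feedback does not change this trade-off. Recently, Xia *et al.* [4] attained it with a simple feedback scheme. They superimpose a scaled copy of the state on an SK codeword [5], and remove the effect of the state on the decoder by the offset method of [6], [7]. In these results, the benefit of feedback is a simpler code.

On the other hand, the performance at a finite block length depends on the second-order rate [8] and the error exponent. Scarlett [9] showed that the DPC has the second-order rate of the Gaussian channel without state. Fong and Tan [10] showed that feedback cannot improve the latter under a per-block energy constraint. The second-order rate of lossy joint source-channel coding was found in [11], and error exponents of the DPC were studied in [12]. None of these works requires the receiver to estimate the channel state. To our knowledge, the following question has not been considered: *does feedback help the DPC with SE-R beyond the first order?*

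We show that it does, under a per-block energy constraint and an excess-distortion criterion, at every interior point of the trade-off curve.

First, we determine the second-order rate with feedback in closed form. In the scheme of [4], the spent energy and the distortion fluctuate separately. Our transmitter tracks both through the feedback and trades one against the other by adjusting its gain. The receiver need not know the adjustments.

Next, we show that the same scheme, tuned to a slightly worse channel, attains the optimal error exponent at rates close to the curve.

Finally, we prove that no code without feedback attains either limit. Feedback is known to improve the second-order rate of discrete channels whose capacity-achieving inputs have different information variances [13]. The reason here is different: two constraints are tight at once, and feedback makes them fail together.

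Section II contains the model, the scheme and the results with feedback. Section III treats codes without feedback. Section IV discusses the cases with a single task.

## II. The DPC With SE-R and Feedback

### A. Model Formulation

The channel is
$$Y_t=X_t+S_t+\eta_t,\qquad t=1,\dots,n,\tag{1}$$
where $S_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,N)$ are i.i.d., and the state, the noise and the message are independent. We write $X,S,\eta,Y$ for the vectors of length $n$. Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function.

An $(n,M)$-code has three parts:

1. a message $W$, uniform on $\{1,\dots,M\}$;
2. an encoder which forms $X_t$ from $(W,S,Y^{t-1})$ and always satisfies $\|X\|^2\le nP$;
3. a decoder which forms $\hat W$ and $\hat S$ from $Y$.

The code succeeds on the event
$$\mathcal S=\{\hat W=W,\ \|S-\hat S\|^2\le nD\}.\tag{2}$$
Thus the constraints that [2]–[4] impose in expectation are imposed here per block, as in [8]–[11]. Let $\epsilon_{\rm fb}(n,M)$ be the infimum of the failure probability, and let $M_{\rm fb}(n,\epsilon)$ be the largest size of a code with failure probability at most $\epsilon$. Define $\epsilon_{\rm nf}$ and $M_{\rm nf}$ in the same way for encoders that depend only on $(W,S)$.

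Let $P,Q,N>0$. For a power split $\gamma\in[0,1]$, put
$$\begin{gathered}a=\sqrt{(1-\gamma)P/Q},\quad \omega=1+a,\quad z=\gamma P+N,\\ L=\omega^2Q+z,\quad \beta=\omega Q/L.\end{gathered}\tag{3}$$
The optimal trade-off curve of [2], [3] has distortion $D=Qz/L$ and rate $C=\frac12\log(z/N)$. The distortion increases strictly with $\gamma$. We call $\pi=(P,Q,N,D)$ *regular* if it corresponds to $0<\gamma<1$, that is, if
$$\frac{QN}{(\sqrt Q+\sqrt P)^2+N}<D<\frac{Q(P+N)}{Q+P+N}.\tag{4}$$

Let $u=\sqrt{Q-D}$ and $v=\sqrt{P+N-D}$. From (3), $u=\beta\sqrt L$, $v=(1-\beta)\sqrt L$ and $uv=D+aQ$. Hence
$$C=C(\pi)=\frac12\log\frac{D(u+v)^2}{QN},\tag{5}$$
and the partial derivatives of $C$ are
$$\begin{aligned}C_P&=\frac1{2v(u+v)}>0,& C_N&=C_P-\frac1{2N},\\ C_Q&=\frac1{2u(u+v)}-\frac1{2Q},\quad& C_D&=\frac1{2D}-\frac1{2uv}>0.\end{aligned}\tag{6}$$

The letter $K$ denotes a positive constant that may change from line to line. It does not depend on $n$ or on the code, and it is uniform over compact sets of regular parameters.

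### B. Main Results

**Theorem 1.** *For every regular $\pi$ and every $\epsilon\in(0,1)$,*
$$\log M_{\rm fb}(n,\epsilon)=nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+O(\log n),\tag{7}$$
*where*
$$V=4PN\,C_P^2+2N^2C_N^2+2Q^2C_Q^2.\tag{8}$$

To describe the exponent, consider a test channel $Y_t=gX_t+S_t+\eta'_t$ with gain $g>0$, noise variance $N'$ and state variance $Q'$. Write $\kappa=(g,N',Q')$ and $\pi_\kappa=(g^2P,Q',N',D)$. With $k(r)=\frac12(r-1-\log r)$, define
$$\begin{aligned}F(\kappa)&=\frac{(1-g)^2P}{2N}+k\Big(\frac{N'}N\Big)+k\Big(\frac{Q'}Q\Big),\\ E(R)&=\inf\{F(\kappa):\ \pi_\kappa\text{ is regular},\ C(\pi_\kappa)\le R\}.\end{aligned}\tag{9}$$

**Theorem 2.** *For every regular $\pi$ there is $R_0\in(0,C)$ such that, for $R_0<R<C$,*
$$\lim_{n\to\infty}-\frac1n\log\epsilon_{\rm fb}\big(n,\lceil e^{nR}\rceil\big)=E(R)>0.$$

The proofs are given in Sections II-D and II-E.

### C. A Feedback Scheme With Gain Control

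We begin with an identity which guides the design. For any input, define
$$\begin{aligned}x&=\|X\|^2-nP,\qquad d=\|S-\beta Y\|^2-nD,\\ T&=2C_P\langle X,\eta\rangle+C_N(\|\eta\|^2-nN)+C_Q(\|S\|^2-nQ).\end{aligned}\tag{10}$$
Here $x$ is the excess energy, and $d$ is the excess distortion of the linear estimate $\beta Y$.

For real $s$ and $y$,
$$\begin{aligned}\frac{(y-\omega s)^2}{2z}&\overset{(a)}=\frac{y^2}{2L}+\frac{(s-\beta y)^2}{2D}-\frac{s^2}{2Q}\\ &\overset{(b)}=C_P(y-s)^2+C_Qs^2+C_D(s-\beta y)^2.\end{aligned}$$
Step (a) compares the two factorizations of the Gaussian density with $s\sim\mathcal N(0,Q)$ and $y\mid s\sim\mathcal N(\omega s,z)$. Step (b) uses
$$\frac{y^2}{(u+v)^2}=\frac{s^2}{u(u+v)}+\frac{(y-s)^2}{v(u+v)}-\frac{(s-\beta y)^2}{uv}.$$
Averaging under this Gaussian density gives $C_P(P+N)+C_QQ+C_DD=\frac12$. Summing over time, we obtain for every realization
$$\frac{\|Y-\omega S\|^2}{2z}-\frac{\|\eta\|^2}{2N}=C_Px+C_Dd+T.\tag{11}$$

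The idea of the scheme is as follows. The SK recursion keeps the left side of (11) from becoming large and positive, and the gain control keeps $x$ close to $d$. Then $x$ and $d$ are both negative as soon as $T$ exceeds a small margin.

Since later gains depend on the feedback, the single offset of [4] cannot be computed at time 1. We use one offset for each period of constant gain. Divide the block into consecutive segments, each taking half of the remaining time, rounded up. There are $J=\lfloor\log_2n\rfloor+1$ segments. Segment $j$ has length $m_j$ and ends at time $t_j$, and
$$m_J=1,\qquad m_j\le3m_{j+1},\qquad \sum_{i\ge j}m_i\le2m_j.\tag{12}$$
Similar schedules of corrections are used in revenue management [14]. Put $\rho=e^C$ and $\alpha=1-\rho^{-2}$.

*Encoding:* Let $\theta=W/M$. From the feedback, the transmitter knows the receiver's current estimate $\hat\theta_{t-1}$, defined in (16). At the end of segment $j$ it also knows the imbalance
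$$B_j=\sum_{t\le t_j}\big[(X_t^2-P)-((S_t-\beta Y_t)^2-D)\big],\qquad B_0=0.$$
Put $A=aQ+\beta D$, $c=A^2/Q$ and $f(\delta)=2A\delta+(1-\beta^2)Q\delta^2$. The value $f(\delta)$ is the steady-state drift of the imbalance when the gain is $a+\delta$.

Before segment $j$, the transmitter takes the point $r_j$ of $[-c,c]$ nearest to $-B_{j-1}/m_j$. It solves $f(\delta_j)=r_j$ by
$$\delta_j=\frac{r_j}{A+\sqrt{A^2+(1-\beta^2)Qr_j}},\qquad \frac{|r_j|}{3A}\le|\delta_j|\le\frac{|r_j|}A.\tag{13}$$
At time $t$ in segment $j$, it sends
$$X_t=G_t+(a+\delta_j)S_t,\qquad G_t=\rho^{t-1}(\theta-\hat\theta_{t-1})-O_t,\tag{14}$$
where the offset is
$$O_t=\alpha(\omega+\delta_j)\sum_{i=t}^{t_j}\rho^{t-i}S_i.\tag{15}$$

*Decoding:* Starting from $\hat\theta_0=0$, the receiver computes
$$\hat\theta_t=\hat\theta_{t-1}+\alpha\rho^{1-t}Y_t,\tag{16}$$
and takes $\hat W$ to be the message nearest to $M\hat\theta_n$.

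Let $Z_t=G_t+\eta_t=Y_t-(\omega+\delta_j)S_t$, and let
$$G_t^+=\rho(G_t-\alpha Z_t)=\rho^{-1}G_t-\rho\alpha\eta_t.\tag{17}$$
By (14)–(16), $G_t^+=G_{t+1}$ if $t<t_j$, and $G_t^+=\rho^t(\theta-\hat\theta_t)$ if $t=t_j$. In particular, for every realization,
$$\rho^n|\theta-\hat\theta_n|\le K(|X_n|+|S_n|+|\eta_n|).\tag{18}$$

*State Estimation:* The receiver outputs $\hat S_t=\beta Y_t$ at time $t$.

The main property of the scheme is proved in Appendix A.

**Lemma 1.** *Let $\pi$ be regular and $n\ge2$. For the scheme (13)–(16), there is a random variable $\Xi\ge0$ with $\mathbb E\,e^{\Xi/K}\le n^K$ such that*
$$|x-d|\le\Xi,\qquad C_Px+C_Dd+T\le\Xi.\tag{19}$$

To enforce the energy constraint, the transmitter falls silent if its next symbol would exceed the budget, as in [15]. This changes nothing when $x\le0$, so we analyze the untruncated scheme. If $M\le\rho^n/n$ and $x\le0$, then by (18) a decoding error requires $|S_n|+|\eta_n|\ge n/K$ for large $n$. Hence the truncated code satisfies
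$$\Pr(\mathcal S^c)\le\Pr\{\max(x,d)>0\}+e^{-n^2/K}.\tag{20}$$
Since (18) holds for every realization, (20) also applies when the scheme is designed for nearby parameters, with $x$ and $d$ measured against the true budgets.

### D. Proof of Theorem 1

Both parts use the following normal approximation, proved in Appendix B.

**Lemma 2.** *For every feedback encoder, whether or not it meets the energy constraint, and every real $y$,*
$$\begin{aligned}\Pr\{T+C_P|x|\le y\}&\le\Phi\Big(\frac{y+K\log n}{\sqrt{nV}}\Big)+\frac K{\sqrt n},\\ \Pr\{T-C_P|x|\le y\}&\ge\Phi\Big(\frac{y-K\log n}{\sqrt{nV}}\Big)-\frac K{\sqrt n}.\end{aligned}$$
*This holds uniformly if $(C_P,C_N,C_Q)$ is replaced, here and in (8) and (10), by a nearby triple.*

*1) Proof of Achievability:* Define $h=O(n^{-1/2})$ by
$$nh(C_P+C_D)=-\sqrt{nV}\,\Phi^{-1}(\epsilon)+K_1\log n,$$
where $K_1$ is a large constant. Use the scheme designed for $\pi_h=(P-h,Q,N,D-h)$, with $M=\lfloor e^{nC(\pi_h)}/n\rfloor$. By Taylor's formula, $\log M$ has the form (7).

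A superscript $h$ indicates coefficients evaluated at $\pi_h$. Measure $x$ and $d$ against the true budgets $nP$ and $nD$. Lemma 1 gives $|x-d|\le\Xi$ and
$$C_P^h(x+nh)+C_D^h(d+nh)+T^h\le\Xi.$$
If $\max(x,d)>0$, then $x,d\ge-\Xi$, and so $x\ge|x|-2\Xi$. On this event,
$$T^h+C_P^h|x|\le\sqrt{nV}\,\Phi^{-1}(\epsilon)-K_1\log n+K\Xi+O(1).$$
By Markov's inequality, $\Xi\le K\log n$ with probability at least $1-1/n$. Also $V^h=V+O(n^{-1/2})$. For large $K_1$ and $n$, Lemma 2 therefore gives $\Pr\{\max(x,d)>0\}\le\epsilon-n^{-1/2}$. By (20), the failure probability is at most $\epsilon$.

*2) Proof of Converse:* We apply the information-spectrum argument of [16], [11] with two auxiliary densities. Define
$$\ell(d)=\begin{cases}C_D|d|,&d\le0,\\ d/(2uv),&d>0.\end{cases}$$

**Lemma 3.** *For every $(n,M)$-code and every $\tau>0$,*
$$\Pr\big(\mathcal S\cap\{nC+T-C_P|x|-\ell(d)\le\log M-\tau\}\big)\le2e^{-\tau}.\tag{21}$$

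Note that $d$ refers to the linear estimate $\beta Y$, whatever estimator the code uses.

*Proof:* Let $\varphi_N$ be the $\mathcal N(0,NI_n)$ density, and similarly for other variances. For a measurable map $\phi:\mathbb R^n\to\mathbb R^n$, the function $q_\phi(s,y)=\varphi_L(y)\varphi_D(s-\phi(y))$ is a probability density. Put
$$\imath_\phi=\log\frac{\varphi_Q(S)\varphi_N(\eta)}{q_\phi(S,Y)}.$$
By the chain rule, the numerator is the density of $(S,Y)$ given $W$, also in the presence of feedback. Therefore
$$\Pr\{\hat W=W,\ \imath_\phi\le\log M-\tau\}\le e^{-\tau}\sum_w\int_{\hat W(y)=w}q_\phi(s,y)\,ds\,dy=e^{-\tau}.$$

For $\phi(y)=\beta y$ we have $q_\phi(s,y)=\varphi_Q(s)\varphi_z(y-\omega s)$. Since $x\le0$, (11) gives
$$\imath_\phi=nC+T-C_P|x|+C_Dd.$$
Taking $\phi=\hat S$ instead adds $(\|S-\hat S\|^2-\|S-\beta Y\|^2)/(2D)$, which is at most $-d/(2D)$ on $\mathcal S$. The first choice covers the part of the event in (21) with $d\le0$. By (6), the second covers the part with $d>0$. ∎

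Now take $\tau=\log n$ and drop $\ell(d)\ge0$. A code with failure probability at most $\epsilon$ satisfies
$$\epsilon\ge\Pr\{T-C_P|x|\le\log M-nC-\log n\}-2/n.$$
The second inequality of Lemma 2 gives the upper bound in (7). This proves Theorem 1.

### E. Proof of Theorem 2

The function $F$ is strictly convex and vanishes only at $\kappa_0=(1,N,Q)$. Also $\partial_gC(\pi_\kappa)>0$, so $E(R)\to0$ as $R\uparrow C$. Hence, for $R$ close to $C$, the infimum in (9) is positive and is attained at a point $\kappa^*$ close to $\kappa_0$, with $C(\pi_{\kappa^*})=R$.

Primes will denote quantities computed for the test channel. Thus $X'=gX$, $\eta'=Y-S-X'$, and the parameters are $\pi_\kappa$. At $\kappa^*$ there is a Lagrange multiplier $\lambda\ge0$ with
$$\frac{1-g}{gN}=2\lambda C_P',\quad \frac1{2N}-\frac1{2N'}=-\lambda C_N',\quad \frac1{2Q}-\frac1{2Q'}=-\lambda C_Q'.\tag{22}$$
The first equation shows that $\lambda\to0$ as $R\uparrow C$.

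For a given encoder, let $\Pr_\kappa$ be the law of $(W,S,Y)$ on the test channel, and let $\Lambda$ be its log-likelihood ratio against the true law. Substituting $\eta=\eta'-\frac{1-g}gX'$ gives
$$\begin{aligned}\Lambda={}&nF(\kappa)+\frac{(1-g)^2}{2g^2N}x'-\frac{1-g}{gN}\langle X',\eta'\rangle\\ &+\Big(\frac1{2N}-\frac1{2N'}\Big)(\|\eta'\|^2-nN')+\Big(\frac1{2Q}-\frac1{2Q'}\Big)(\|S\|^2-nQ').\end{aligned}\tag{23}$$

*1) Proof of Achievability:* Generate $X'$ by the scheme designed for $\pi_{\kappa^*}$, and send $X=X'/g$. By (22) and (23),
$$\Lambda=nE(R)+2\lambda^2N(C_P')^2x'-\lambda T'.$$
Since $x'=g^2x$, a budget is exceeded exactly on $\mathcal F=\{\max(x',d')>0\}$.

Apply Lemma 1 under $\Pr_{\kappa^*}$. On $\mathcal F$ it gives $x',d'\ge-\Xi$, and then $T'\le K\Xi$. For $\lambda\le1$ this yields $\Lambda\ge nE(R)-K\lambda\Xi$ on $\mathcal F$. Thus
$$\Pr(\mathcal F)=\mathbb E_{\kappa^*}[e^{-\Lambda}1_{\mathcal F}]\le e^{-nE(R)}\,\mathbb E_{\kappa^*}e^{K\lambda\Xi}\le n^Ke^{-nE(R)}.$$
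The last step holds when $\lambda$ is small enough. We choose $R_0$ so that this, and the preceding statements about $\kappa^*$, hold on $(R_0,C)$.

By (20), the exponent $E(R)$ is achieved with $\lfloor e^{nR}/n\rfloor$ messages. To obtain $\lceil e^{nR}\rceil$ messages, apply this at a rate $\tilde R>R$ and let $\tilde R\downarrow R$. Any limit point of the minimizers is feasible at rate $R$, so $E(\tilde R)\to E(R)$.

*2) Proof of Converse:* Fix $\kappa$ with $\pi_\kappa$ regular. Let $\mathcal A$ be the event that
$$|\langle X',\eta'\rangle|,\quad \big|\|\eta'\|^2-nN'\big|,\quad \big|\|S\|^2-nQ'\big|$$
are all at most $n^{2/3}$. By Chebyshev's inequality, $\Pr_\kappa(\mathcal A)\to1$ uniformly over codes. Since $x'\le0$, (23) gives
$$\Pr(\mathcal S^c)\ge e^{-nF(\kappa)-Kn^{2/3}}\,{\Pr}_\kappa(\mathcal A\setminus\mathcal S).\tag{24}$$

Suppose that $C(\pi_\kappa)<R$. On $\mathcal A$ we have $|T'|\le Kn^{2/3}$, so Lemma 3 for the test channel gives $\Pr_\kappa(\mathcal A\cap\mathcal S)\to0$. The exponent is then at most $F(\kappa)$. Such points $\kappa$ are obtained from $\kappa^*$ by an arbitrarily small decrease of $g$. This proves Theorem 2.

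## III. The DPC With SE-R and Without Feedback

### A. Main Results

Let $U_1,U_2$ be independent standard Gaussian variables, and put
$$\chi=\frac{2\sqrt{\gamma QN}}L\Big(1-\frac D{uv}\Big).\tag{25}$$
For regular $\pi$ we have $\chi>0$. Let $q_\epsilon$ be the $\epsilon$-quantile of $\sqrt V\,U_1-\chi|U_2|$.

**Theorem 3.** *Let $\pi$ be regular. For every $\epsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{\log M_{\rm nf}(n,\epsilon)-nC}{\sqrt n}\le q_\epsilon<\sqrt V\,\Phi^{-1}(\epsilon).\tag{26}$$
*For $R_0<R<C$, with $R_0$ as chosen for Theorem 2,*
$$\limsup_{n\to\infty}-\frac1n\log\epsilon_{\rm nf}\big(n,\lceil e^{nR}\rceil\big)<E(R).\tag{27}$$

**Remark 1.** Take $P=7.7$, $Q=10$ and $N=5$, as in the example of [4], and $D=2$. Then $C\approx0.199$, $V\approx0.466$ and $\chi\approx0.168$. At $\epsilon=1/2$, the coefficient of $\sqrt n$ is $0$ with feedback, and at most $q_{1/2}\approx-0.13$ without it.

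### B. Proof of Theorem 3

The idea is to keep the penalty $\ell(d)$ in Lemma 3. The noise along the part of $S$ orthogonal to $X$ moves $d$, and an encoder without feedback cannot respond to it.

Without feedback, $\eta$ is independent of $(W,S,X)$. Write $X=\|X\|\mathbf e$, where $\mathbf e$ is a unit vector determined by $(W,S)$. Put $\eta_0=\langle\mathbf e,\eta\rangle$, and let $S_\perp,\eta_\perp$ be the components of $S,\eta$ orthogonal to $\mathbf e$. Let $\mathcal G$ be the $\sigma$-field generated by $(W,S,\eta_0,\|\eta\|)$. Then $x$ and $T$ are $\mathcal G$-measurable.

Given $\mathcal G$, the direction of $\eta_\perp$ is uniform. Expanding $S-\beta Y=(1-\beta)S-\beta(X+\eta)$ gives
$$d=d_0+nb_nU,\qquad b_n=2\beta(1-\beta)\|S_\perp\|\|\eta_\perp\|/n.\tag{28}$$
Here $d_0$ and $b_n$ are $\mathcal G$-measurable. The variable $U$ is independent of $\mathcal G$, with density proportional to $(1-y^2)^{(n-4)/2}$ on $[-1,1]$.

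Let $\mathcal B\in\mathcal G$ be the event that $\sqrt{nP}|\eta_0|$, $|\|\eta\|^2-nN|$ and $|\|S\|^2-nQ|$ are all at most $n^{2/3}$. Then $\Pr(\mathcal B)\to1$, and on $\mathcal B$ we have $|T|\le Kn^{2/3}$ and $b_n\le K$. From (3),
$$D=(1-\beta)^2Q+\beta^2(P+N)-2\beta(1-\beta)aQ.$$
Hence, on $\mathcal B$,
$$d_0=\beta^2x-2\beta(1-\beta)\big(\langle S,X\rangle-naQ\big)+O(n^{2/3}).$$
Now use $\|S_\perp\|^2=\|S\|^2-\langle S,X\rangle^2/\|X\|^2$ and $Q-a^2Q^2/P=\gamma Q$. For small $\nu$ and large $n$, on $\mathcal B\cap\{|x|+|d_0|\le\nu n\}$ we obtain
$$|b_n-b|\le K(\nu+n^{-1/3}),\qquad b=2\beta(1-\beta)\sqrt{\gamma QN}>0.\tag{29}$$

*1) Proof of (26):* Suppose that $\log M\ge nC+q\sqrt n$ along a subsequence, with failure probability at most $\epsilon$. Lemma 3 gives $1-\epsilon\le\Pr(\mathcal D)+2/n$, where
$$\mathcal D=\{C_P|x|+\ell(d)<T-q\sqrt n+\log n\}.$$
On $\mathcal D\cap\mathcal B\cap\{|U|\le n^{-1/3}\}$ we have $|x|+|d_0|\le Kn^{2/3}$. At a cost of $o(1)$ in probability, we may therefore intersect $\mathcal D$ with
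$$\mathcal B_1=\mathcal B\cap\{|x|+|d_0|\le Kn^{2/3}\}\in\mathcal G.$$
On $\mathcal B_1$, (29) gives $b_n=b+O(n^{-1/3})$. Also $T=T_0+O(n^{1/3})$ there, where $T_0$ is obtained from $T$ by replacing $\langle X,\eta\rangle$ with $\sqrt{nP}\eta_0$.

For $y>0$, the set $\{d:\ell(d)<y\}$ is an interval of length $\mu y$, where $\mu=2uv+1/C_D$. For $n\ge4$ the density of $U$ is symmetric and unimodal. Among intervals of a given length, the centered one therefore has the largest probability. Conditioning on $\mathcal G$ gives
$$\Pr(\mathcal D\cap\mathcal B_1)\le\Pr\Big(\mathcal B_1\cap\Big\{T-\frac{2nb_n}\mu|U|\ge q\sqrt n-\log n\Big\}\Big).$$

The law of $(T_0/\sqrt n,\sqrt n\,U)$ does not depend on the code, and it converges to that of $(\sqrt V\,U_1,U_2)$. Moreover, $\mu=2(uv)^2/(uv-D)$ and $\beta(1-\beta)=uv/L$, so $2b/\mu=\chi$. Thus
$$1-\epsilon\le\Pr\{\sqrt V\,U_1-\chi|U_2|\ge q\},$$
which means $q\le q_\epsilon$. The strict inequality in (26) holds because $\chi|U_2|>0$ almost surely.

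*2) Proof of (27):* For a small fixed $\nu>0$, let $\kappa=(1-\nu)\kappa^*+\nu\kappa_0$. By convexity of $F$ and smoothness of $C$,
$$F(\kappa)\le(1-\nu)E(R),\qquad C(\pi_\kappa)\le R+K\nu.$$
The constants in this proof do not depend on $\nu$. We apply (28) and (29) to this test channel and omit the primes. Note that $\mathcal B\subset\mathcal A$.

For large $n$, $|T|\le n\nu$ on $\mathcal B$. Lemma 3 with $\tau=n\nu$ then gives, for a suitable $K_2$,
$${\Pr}_\kappa(\mathcal B\setminus\mathcal S)\ge{\Pr}_\kappa\big(\mathcal B\cap\{|x|+|d|\ge K_2n\nu\}\big)-2e^{-n\nu}.\tag{30}$$
On $\mathcal B$, either $|x|+|d_0|\ge K_2n\nu$, or $b_n\ge b/2$ by (29). In both cases, (28) shows that $|x|+|d|\ge K_2n\nu$ whenever $Ud_0\ge0$ and $|U|\ge2K_2\nu/b$. By the density of $U$, this has conditional probability at least $e^{-K_3n\nu^2}$ for large $n$.

If $K_3\nu<1$, the last term of (30) is negligible. By (24), the exponent is at most
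$$(1-\nu)E(R)+K_3\nu^2,$$
which is less than $E(R)$ for small $\nu$. This proves Theorem 3.

## IV. Discussion: The Single-Task Cases

The second-order gain requires both tasks. If no state estimate is needed, Scarlett's code without feedback [9] matches, up to $O(\log n)$, the feedback converse of [10] applied with the state revealed to the receiver.

If no message is sent, feedback again gives no second-order gain. Let $M=1$ and $D=D_0+q/\sqrt n$, where $D_0$ is the left end of (4). Identity (11) and Lemmas 2 and 3 do not use $\gamma>0$, and they hold for all real $\gamma$ near $0$. With coefficients evaluated at $\gamma=0$, they give
$$\Pr(\mathcal S)\le\Phi(qC_D/\sqrt V)+o(1)$$
for every feedback code.

The input $X=\sqrt{nP}\,S/\|S\|$ attains this bound without feedback. Indeed, with the parameters of $\gamma=0$, we have $x=0$ and $Y-\omega S=\eta+\delta S$, where $\sqrt n\,\delta$ is bounded in probability. By (11), $C_Dd+T$ is then bounded in probability, so $\Pr\{d\le q\sqrt n\}\to\Phi(qC_D/\sqrt V)$.

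Several questions remain. Theorem 3 proves a strict loss without feedback, but does not determine its size. Theorem 2 does not cover rates far below $C$. We have also not treated the multiple-access and noisy-observation models of [4].

## Appendix A: Proof of Lemma 1

*Step 1: Fluctuations within a segment.* Number the times of segment $j$ as $1,\dots,m$, where $m=m_j$, and let $\Gamma_j$ be the first value of $G$ in the segment. By (17),
$$G_t=\rho^{1-t}\Gamma_j+H_t,\qquad H_1=0,\quad H_{t+1}=\rho^{-1}H_t-\rho\alpha\eta_t.$$
The sequence $H$ depends only on the noise in this segment. We have $\mathbb EH_t^2=\gamma P(1-\rho^{2-2t})$ and $\mathbb E[H_t\eta_t]=0$. So the Gram matrix of $(S,\eta,H)$ over the segment has mean $m\Sigma+O(1)$, where $\Sigma={\rm diag}(Q,N,\gamma P)$.

Each of its six distinct entries is a quadratic form in $2m$ independent standard Gaussian variables, with bounded operator norm. By the Hanson-Wright inequality [17], such a form deviates from its mean by more than $K(\sqrt{m\zeta}+\zeta)$ with probability at most $2e^{-\zeta}$. The variables $H_{m+1}$ and $\sum_{t\le m}\rho^{1-t}S_t$ are centered Gaussian with bounded variance.

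Let $\zeta_j$ be the least $\zeta\ge1$ for which

- every entry of the Gram matrix is within $K(\sqrt{m\zeta}+\zeta)$ of the corresponding entry of $m\Sigma$, and
- these two Gaussian variables have absolute value at most $K\sqrt\zeta$.

For a suitable $K$, $\Pr\{\zeta_j>\zeta\}\le16e^{-\zeta}$. The $\zeta_j$ are independent, since each depends only on the state and noise of its own segment. Therefore
$$\mathbb E\exp\Big(\frac12\sum_j\zeta_j\Big)\le K^J\le n^K.\tag{A1}$$

*Step 2: The offsets.* By (13), the gains are bounded. Hence (15) and (17) give $|\Gamma_1|\le K\sqrt{\zeta_1}$ and
$$|\Gamma_{j+1}|\le\rho^{-1}|\Gamma_j|+K\big(\sqrt{\zeta_j}+\sqrt{\zeta_{j+1}}\big).$$
Taking $\ell^2$ norms over $j$ and using $\rho>1$ yields $\sum_j\Gamma_j^2\le K\sum_j\zeta_j$. With $\xi_j=\zeta_j+\Gamma_j^2$, we have
$$\sum_j\xi_j\le K\sum_j\zeta_j.\tag{A2}$$

Over segment $j$, $\|G-H\|\le K|\Gamma_j|$. By the Cauchy-Schwarz inequality, the Gram matrix of $(S,\eta,G)$ thus satisfies, entry by entry,
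$$|{\rm Gram}_j-m_j\Sigma|\le K\big(\sqrt{m_j\xi_j}+\xi_j\big).\tag{A3}$$

*Step 3: The imbalance.* In segment $j$,
$$X_t=G_t+(a+\delta_j)S_t,\qquad S_t-\beta Y_t=(D/Q-\beta\delta_j)S_t-\beta(G_t+\eta_t).$$
Under the covariance $\Sigma$, these expressions have second moments $P+2aQ\delta_j+Q\delta_j^2$ and $D-2\beta D\delta_j+\beta^2Q\delta_j^2$. Since $f(\delta_j)=r_j$, (A3) gives
$$B_j=B_{j-1}+m_jr_j+\Delta_j,\qquad |\Delta_j|\le K\big(\sqrt{m_j\xi_j}+\xi_j\big).$$

Let $o_j=(|B_{j-1}|-cm_j)^+$ be the part of the imbalance that segment $j$ cannot correct. Then $o_1=0$ and $|B_j|\le o_j+|\Delta_j|$. By (12) and the arithmetic-geometric mean inequality,
$$o_{j+1}\le o_j+(|\Delta_j|-cm_{j+1})^+\le o_j+K\xi_j.$$
Since $m_J=1$ and $\xi_J\ge1$, it follows that
$$|x-d|=|B_J|\le K\sum_j\xi_j.\tag{A4}$$

*Step 4: The cost of the corrections.* We claim that
$$\sum_jm_j\delta_j^2\le K\sum_j\xi_j.\tag{A5}$$
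First, $\delta_1=0$. If $o_j=0$, then $B_j=\Delta_j$. In that case (12) and (13) give
$$|\delta_{j+1}|\le K\min\{1,|\Delta_j|/m_{j+1}\}\le K\sqrt{\xi_j/m_{j+1}},\tag{A6}$$
where we used $\min\{1,\sqrt y+y\}\le2\sqrt y$. This proves (A5) if every $o_j$ vanishes.

Otherwise, let $i\ge2$ be the first index with $o_i>0$. The terms of (A5) with $j\le i$ are covered by (A6). Moreover $|r_i|=c$, so $|\delta_i|\ge c/(3A)$, and (A6) gives $m_i\le K\xi_{i-1}$. By (12), the remaining terms sum to at most $Km_i\le K\xi_{i-1}$. This proves (A5).

*Step 5: The SK energy identity.* Squaring (17) gives
$$Z_t^2-\rho^2\eta_t^2=\big(G_t^2-(G_t^+)^2\big)/\alpha.$$
The sum over segment $j$ telescopes and is at most $\Gamma_j^2/\alpha$. Let a subscript $j$ denote sums over this segment. Since $Y_t-\omega S_t=Z_t+\delta_jS_t$,
$$\begin{aligned}\|Y-\omega S\|_j^2-\rho^2\|\eta\|_j^2&\le\Gamma_j^2/\alpha+2|\delta_j|\,|\langle Z,S\rangle_j|+\delta_j^2\|S\|_j^2\\ &\overset{(a)}\le K(\xi_j+m_j\delta_j^2),\end{aligned}$$
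where (a) uses (A3) and the boundedness of $\delta_j$.

Sum over $j$ and divide by $2z=2\rho^2N$. By (11) and (A5),
$$C_Px+C_Dd+T\le K\sum_j\xi_j.$$
Together with (A1), (A2) and (A4), this proves the lemma with $\Xi=K\sum_j\zeta_j$. ∎

## Appendix B: Proof of Lemma 2

We reduce to an input of constant energy and then use the moment generating function argument of Fong and Tan [10].

Add a time $n+1$ with independent state and noise, and put $X_{n+1}=0$. Let $\bar X$ follow $X$ until the energy would exceed $nP$. At that time, scale the symbol down so that the energy equals $nP$, and set all later symbols to zero. If this never happens, put $\bar X_{n+1}=\sqrt{-x}$. Then $\bar X_t$ is determined by $(W,S,\eta^{t-1})$, and
$$\|\bar X\|^2=nP,\qquad \|X-\bar X\|^2\le|x|.$$
Let $\bar T$ be the sum $T$ of (10), formed from $\bar X$ over $n+1$ times.

For real $r$ and $r'<1/(2N)$,
$$\mathbb E\big[e^{r\bar X_t\eta_t+r'\eta_t^2}\,\big|\,W,S,\eta^{t-1}\big]=(1-2r'N)^{-1/2}\exp\frac{r^2N\bar X_t^2}{2(1-2r'N)}.$$
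Dividing each exponential by its conditional mean gives a product martingale of mean one. The product of the conditional means is a constant, because $\|\bar X\|^2=nP$. So, given $(W,S)$, the pair $(\langle\bar X,\eta\rangle,\|\eta\|^2)$ has the same law as for a constant input of energy $nP$.

Hence $\bar T$ is distributed as a sum of $n+1$ i.i.d. centered variables with bounded third absolute moments and total variance $nV+O(1)$. The Berry-Esseen theorem gives
$$\sup_y\big|\Pr\{\bar T\le y\}-\Phi(y/\sqrt{nV})\big|\le K/\sqrt n.\tag{B1}$$

Next, for $r>0$, the two variables $\exp(\pm r\langle X-\bar X,\eta\rangle-r^2N\|X-\bar X\|^2/2)$ have mean one. By Markov's inequality, with probability at least $1-2/n$,
$$|\langle X-\bar X,\eta\rangle|\le\frac{rN}2|x|+\frac{\log n}r.$$
Take $r=1/N$. With probability at least $1-K/n$, both $S_{n+1}^2$ and $\eta_{n+1}^2$ are at most $K\log n$. Thus
$$|T-\bar T|\le C_P|x|+K\log n$$
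with probability at least $1-K/n$. Combining this with (B1) gives both inequalities. The proof does not use the particular values of $(C_P,C_N,C_Q)$, and its constants are uniform for nearby triples. ∎

## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[2] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[3] S. I. Bross and A. Lapidoth, "The rate-and-state capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[4] D. Xia, H. Deng, H. Zhang, F. Cheng, B. Dai, and L. Yin, "Optimal feedback schemes for dirty paper channels with state estimation at the receiver," arXiv:2507.00942, 2025.

[5] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

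[6] J. Liu and N. Elia, "Writing on dirty paper with feedback," *Commun. Inf. Syst.*, vol. 5, no. 4, 2005.

[7] N. Merhav and T. Weissman, "Coding for the feedback Gel'fand-Pinsker channel and the feedforward Wyner-Ziv source," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[8] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[9] J. Scarlett, "On the dispersions of the Gel'fand-Pinsker channel and dirty paper coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[10] S. L. Fong and V. Y. F. Tan, "Asymptotic expansions for Gaussian channels with feedback under a peak power constraint," arXiv:1410.2390, 2014.

[11] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[12] R. Tamir and N. Merhav, "Error exponents of the dirty-paper and Gel'fand-Pinsker channels," arXiv:2205.07140, 2022.

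[13] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[14] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Oper. Res.*, vol. 62, no. 5, 2014.

[15] A. D. Wyner, "On the Schalkwijk-Kailath coding scheme with a peak energy constraint," *IEEE Trans. Inf. Theory*, vol. 14, no. 1, 1968.

[16] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[17] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
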